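# Exact Bayes Regret and the Benefit of Concurrency in Multi-Task Hierarchical Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical Bayesian linear bandit, an agent plays $n$ rounds in each of $m$ tasks whose parameters share a Gaussian prior with unknown mean. Existing regret bounds have the same order as for $m$ unrelated tasks, and they charge extra when tasks are solved concurrently. We determine the optimal Bayes regret up to $o(\sqrt n)$ as $n\to\infty$. With noise level $\sigma$, it equals $\sigma\sqrt n$ times the value of a design problem in which tasks buy information for one another. For every compact action set, the fully concurrent schedule is optimal at this order. Under a mild condition, solving the tasks one after another is the worst schedule. If the task covariance has rank $k\ge1$ in dimension $d$, the concurrent constant is at most $(k-1)m+(d-k)\sqrt m$, and this bound is sharp. The benefit of concurrency is unbounded. On the unit disc, the constant can stay bounded in $m$ for concurrent tasks while growing like $\log m$ for consecutive tasks. On another fixed planar instance, HierBayesUCB solves $\Theta(\log n)$ concurrent tasks with total regret $O(\log^3 n)$, whereas every algorithm incurs $\Omega(\sqrt n)$ when they arrive consecutively.

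## 1 Introduction

A bandit agent learns the value of its actions only by trying them, and its regret is the reward lost along the way. An agent that faces several related problems, such as pricing one product in many markets, can hope to pay for some of this learning only once.

The hierarchical Bayesian bandit [1–4] models this situation. The task parameters are drawn from $\mathcal N(\mu_*,\Sigma_0)$, and the hyper-parameter $\mu_*$ is unknown. Guan and Xiong [1] proved a Bayes regret bound $O(md\sqrt{n\log n}+d\sqrt{mn\log m})$ for hierarchical Thompson sampling (HierTS), and introduced the optimistic algorithm HierBayesUCB. In their Appendix E, they observe that such bounds show neither an advantage over independent learning nor the influence of task similarity, and they ask for lower bounds. Like [2], they treat concurrency as an obstacle, which costs forced exploration and an additional multiplicative factor.

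In this work, we settle these questions at the order $\sqrt n$ by computing the optimal regret. Information about the shared parameter has a different price in each task. Under concurrency, the agent sees all prices and all needs before it explores. With consecutive tasks, it must decide online.

We make four contributions. **(1)** We give the exact leading constant of the optimal multi-task Bayes regret, with a lower bound for all algorithms (Theorem 5.1). **(2)** We identify the best and the worst schedule (Theorem 5.2). **(3)** We find sharp constants for both terms of the bound in [1], and an explicit formula for the effect of task similarity (Theorems 5.3 and 5.4). **(4)** We show that concurrency can save a factor $\log m$ on the unit disc, and can reduce $\sqrt n$ regret to polylogarithmic regret on another action set (Theorems 5.5 and 5.6).

## 2 Related Work

**Regret Bounds for Single-Task Linear Bandits.** The order $d\sqrt n$ on the sphere is due to [6]. On ellipsoids, a pilot, explore and commit algorithm is locally minimax optimal up to a universal constant [7]. Recent work removes the logarithms for general compact action sets [8], and separates the contributions of prior and noise for Thompson sampling [9].

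**Bayes Regret Bounds for Multi-Task Bandits.** Consecutive tasks were studied in [3–5], and general schedules in [1, 2]. These works prove upper bounds for particular algorithms. They do not determine the optimal regret or how it depends on the schedule.

**Optimal Design and Free Exploration.** Describing optimal regret by an allocation problem goes back to [10]. The logarithmic regret of finite-armed linear bandits is characterized in this way in [11]. Weighting the estimation error by the Hessian of the objective is the principle of task-optimal design [12]. Diverse optimal actions are known to give free exploration in contextual bandits [13]. We use these ideas, the three-phase structure of [7], and the classical mixed-model estimator [14]. One of our designs adapts root-leverage sampling [15] and online leverage scores [16]. Our contribution concerns the coupling between tasks and the role of the schedule.

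## 3 Problem Setting

We write $|\cdot|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $M^+$ for the pseudo-inverse. The action set $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. Define the optimal reward and the gap by
$$h(\theta)=\max_{a\in\mathcal A}a^\top\theta,\qquad \Delta_\theta(a)=h(\theta)-a^\top\theta .$$

**Hierarchical Gaussian Linear Bandit.** The environment draws $\mu_*\sim\mathcal N(\mu_q,\Sigma_q)$, and then draws $\theta_1,\dots,\theta_m$ independently from $\mathcal N(\mu_*,\Sigma_0)$. In round $t$, the agent chooses an action $A_{s,t}$ for every task $s$ in a set $\mathcal S_t\subseteq[m]$. It then observes each $A_{s,t}^\top\theta_s$ with independent $\mathcal N(0,\sigma^2)$ noise. The agent knows $\mu_q,\Sigma_q,\Sigma_0$ and $\sigma>0$.

**Schedules.** A *schedule* is a sequence $\mathcal S=(\mathcal S_t)$, known to the agent, in which every task appears exactly $n$ times. The optimal Bayes regret is
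$$\mathcal{BR}^*_{\mathcal S}(m,n)=\inf_{\text{algorithms}}\mathbb E\sum_t\sum_{s\in\mathcal S_t}\Delta_{\theta_s}(A_{s,t}).$$
A *cohort schedule* $\mathcal P$ partitions $[m]$ into intervals, called cohorts. The cohorts are served in order, and the tasks of one cohort are served concurrently for $n$ rounds. We write $\bar s$ for the last task in the cohort of $s$. The *concurrent* schedule has one cohort. The *consecutive* schedule has $m$ cohorts. It is the schedule of [3–5], and one of those called sequential in [1].

**Task Similarity.** We let $n\to\infty$ with $\mathcal A,m,\mu_q,\Sigma_q,\sigma$ fixed, and take
$$\Sigma_0=D+\sigma S/\sqrt n,\qquad D,S\succeq0,\qquad \Sigma_q+D\succ0 .$$
A fixed task covariance corresponds to $S=0$. The matrix $S$ describes differences between tasks that are comparable to the estimation error. Let $R=\operatorname{range}(\Sigma_0)$ and $k=\dim R$. With independent standard Gaussian vectors $\xi_s,\zeta_s$, write
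$$\vartheta_s=\mu_*+D^{1/2}\xi_s,\qquad \theta_s=\vartheta_s+\sigma^{1/2}n^{-1/4}S^{1/2}\zeta_s .$$
The law of $\vartheta=(\vartheta_1,\dots,\vartheta_m)$ does not depend on $n$, and each $\vartheta_s$ has a density.

**Curvature.** By Alexandrov's theorem [17, Thm 14.25], almost every $x\in\mathbb R^d$ is *regular*. This means that its optimal action $a^*(x)$ is unique and that, for some $H(x)\succeq0$,
$$h(x+u)=h(x)+a^*(x)^\top u+\tfrac12u^\top H(x)u+o(|u|^2). \tag{1}$$
Moreover, every optimal action at $x+u$ equals $a^*(x)+H(x)u+o(|u|)$. We put $a_s^*=a^*(\vartheta_s)$ and $H_s=H(\vartheta_s)$. No smoothness of $\mathcal A$ is assumed.

## 4 Algorithm

### 4.1 The Multi-Task Design Problem

**Price of Information.** A *design* $\nu$ is a finitely supported nonnegative measure on $\mathcal A$. Its information matrix is $\Gamma(\nu)=\sum_a\nu(a)aa^\top$. The price of a symmetric matrix $G$ at parameter $x$ is
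$$\psi_x(G)=\inf\Big\{\sum_a\nu(a)\Delta_x(a):\ \Gamma(\nu)\succeq G\Big\}.$$

**Loss from Remaining Uncertainty.** For the first $j$ tasks, let
$$\mathcal L_j=\{u\in(\mathbb R^d)^j: u_r-u_{r'}\in R\ \ \forall r,r'\},\qquad \mathcal U_j=\{u\in\mathcal L_j: a_r^{*\top}u_r=0\ \ \forall r\}.$$
The space $\mathcal L_j$ contains the perturbations that the prior allows. Its subspace $\mathcal U_j$ contains those that playing optimal actions does not reveal. For $v\in R$, define the quadratic form
$$\|v\|_*^2=\min\{|z|^2: v-S^{1/2}z\in\operatorname{range}(D)\},$$
which vanishes when $S=0$. Given $G_1,\dots,G_m\succeq0$, and with $\bar u=j^{-1}\sum_{r\le j}u_r$, put
$$Q_j(u)=\sum_{r\le j}\big(\|u_r-\bar u\|_*^2+\|u_r\|_{G_r}^2\big),\qquad \ell_s(G)=\frac12\sum_{i=1}^d\ \sup_{u\in\mathcal U_{\bar s}}\big\{2(H_s^{1/2}u_s)_i-Q_{\bar s}(u)\big\}.$$
When $Q_{\bar s}$ is positive definite, $\ell_s(G)=\frac12\mathbb E\|u_s\|_{H_s}^2$ for a centered Gaussian $u$ on $\mathcal U_{\bar s}$ with precision $Q_{\bar s}$.

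**Value.** A *plan* chooses each $G_s\succeq0$ as a Borel function of $\vartheta_1,\dots,\vartheta_{\bar s}$. The value of a cohort schedule is
$$V(\mathcal P)=\inf_{\text{plans}}\ \mathbb E\sum_{s=1}^m\big[\psi_{\vartheta_s}(G_s)+\ell_s(G)\big]. \tag{2}$$
We write $V_{\rm con}$ for the concurrent value and $V_{\rm seq}$ for the consecutive value. Merging adjacent cohorts enlarges the class of plans and can only decrease each $\ell_s$. Hence $V_{\rm con}\le V(\mathcal P)\le V_{\rm seq}$.

### 4.2 Hierarchical Design-then-Commit

**Algorithm 1 (HierDesign).** The input consists of designs $\nu^1,\dots,\nu^I$ with positive definite information matrices, and continuous maps $\chi_s$ from $(\mathbb R^d)^{\bar s}$ to distributions on $[I]$. The tasks $s$ of the current cohort run the following steps in parallel.

1. **Pilot.** Play each of $d$ fixed linearly independent actions $\lceil n^{1/3}\rceil$ times. Let $\check\theta_s$ be the least-squares estimate.
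2. **Explore.** Draw $i_s\sim\chi_s(\check\theta_1,\dots,\check\theta_{\bar s})$ and set $\nu_s=\nu^{i_s}$. Play each $a$ in its support $\lceil\sigma\sqrt n\,\nu_s(a)\rceil$ times. Let $\bar Y_{s,a}$ be the average reward, with independent Gaussian noise added to make its noise variance exactly $\sigma/(\sqrt n\,\nu_s(a))$.
3. **Wait.** Play greedily for $\check\theta_s$ until the whole cohort has finished Step 2.
4. **Commit.** Play greedily for $\tilde\theta_s$ in all remaining rounds, where
$$\tilde\theta=\arg\min_{u\in\mathcal L_{\bar s}}\sum_{r\le\bar s}\Big(\|u_r-\bar u\|_*^2+\sum_a\nu_r(a)(\bar Y_{r,a}-a^\top u_r)^2\Big).$$

Appendix C constructs the input from a nearly optimal plan.

## 5 Bayes Regret Bounds

Table 1 compares our bounds with earlier ones. All proofs are in the appendix.

Table 1: Bounds for arbitrary compact action sets. As in [1], Bound I is the cost of solving the tasks and Bound II is the cost of learning $\mu_*$. The first two rows are finite-time bounds for HierTS. The last two bound the optimal regret up to $o(\sqrt n)$, for $k\ge1$.

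| Result | Bound I | Bound II |
|---|---|---|
| [2] | $O(md\sqrt{n\log n\log(mn)})$ | $O(d\sqrt{mn\log m\log(mn)})$ |
| [1] | $O(md\sqrt{n\log n})$ | $O(d\sqrt{mn\log m})$ |
| Theorem 5.3, any schedule | $(k-1)\sigma m\sqrt n$ | $2(d-k)\sigma\sqrt{mn}$ |
| Theorem 5.3, concurrent (sharp) | $(k-1)\sigma m\sqrt n$ | $(d-k)\sigma\sqrt{mn}$ |

### 5.1 Exact Regret, and the Best and Worst Schedules

The lower bound for several cohorts needs one condition.

**Assumption 5.1** *Almost surely, $a_1^*\in R^\perp$ implies $H_1=0$.*

It holds whenever $\mathcal A\cap R^\perp$ is countable (Lemma A.2), and so for every action set if $\Sigma_0\succ0$. It also holds for the unit ball whenever $\Sigma_0\neq0$.

**Theorem 5.1** *(Exact Bayes Regret) Let $\mathcal P$ be a cohort schedule. If $\mathcal P$ is concurrent, or if Assumption 5.1 holds, then*
$$\lim_{n\to\infty}\frac{\mathcal{BR}^*_{\mathcal P}(m,n)}{\sigma\sqrt n}=V(\mathcal P).$$
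*Without any assumption, for each $\eta>0$, HierDesign with a suitable input has regret at most $(V(\mathcal P)+\eta)\sigma\sqrt n$ for all large $n$.*

**Theorem 5.2** *(Extremal Schedules) For every sequence of schedules $\mathcal S^{(n)}$,*
$$V_{\rm con}\le\liminf_{n\to\infty}\frac{\mathcal{BR}^*_{\mathcal S^{(n)}}(m,n)}{\sigma\sqrt n}\le\limsup_{n\to\infty}\frac{\mathcal{BR}^*_{\mathcal S^{(n)}}(m,n)}{\sigma\sqrt n}\le V_{\rm seq}.$$
*The lower bound remains valid if the agent chooses the schedule adaptively.*

Concurrency therefore costs nothing at this order. Even an agent that picks the next task after every observation cannot improve on it. Under Assumption 5.1, the consecutive schedule is the worst.

### 5.2 Sharp Dependence on the Number and Similarity of Tasks

**Theorem 5.3** *(Sharp Bounds I and II) Let $k\ge1$.*

*(a) For every action set,*
$$V_{\rm con}\le(k-1)m+(d-k)\sqrt m,\qquad V_{\rm seq}\le(k-1)m+2(d-k)\sqrt m .$$

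*(b) The first bound is the supremum of $V_{\rm con}$ over the instances of Section 3 with given $m,d,k$.*

*(c) If $\mathcal A$ is the unit ball and $S=0$, then $V_{\rm con}\ge(k-1)m$.*

*(d) If $D\succ0$, then every $V(\mathcal P)$ equals $m$ times the single-task value.*

This has three consequences for the questions in [1]. **(1)** For a fixed nonsingular $\Sigma_0$, no algorithm improves the leading constant of independent learning. **(2)** For $k=1$, the constant is $O(d\sqrt m)$ on every action set. For a fixed $\Sigma_0$ with $k\ge2$, it is linear in $m$ on the ball. **(3)** Applying (a) to separate groups of large bounded size gives regret at most $(k-1+o(1))\sigma m\sqrt n$ when $m,n\to\infty$ at any relative speed.

**Theorem 5.4** *(Effect of Task Similarity) Let $\mathcal A$ be the unit ball and $D=0$. Let $S'$ be the covariance of $v\sim\mathcal N(0,S)$ conditioned on $\mu_*^\top v=0$, with $\mu_*$ held fixed. Let $\tau_1,\dots,\tau_{d-1}$ be the eigenvalues of $S'/|\mu_*|$ on $\mu_*^\perp$. Then*
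$$V_{\rm con}=\mathbb E\sum_{i=1}^{d-1}v_m(\tau_i),\qquad v_m(\tau)=\frac12\min_{\lambda>0}\Big\{m\lambda+\frac1\lambda+\frac{(m-1)\tau}{1+\lambda\tau}\Big\}.$$

The function $v_m$ increases from $\sqrt m$ at $\tau=0$ to $m$ as $\tau\to\infty$. As $m\to\infty$, the ratio $v_m(\tau)/m$ tends to $\tau/2$ for $\tau\le1$ and to $1-1/(2\tau)$ for $\tau\ge1$. With many tasks, a direction is thus worth exploring separately in each task exactly when $\tau>1$.

### 5.3 Unbounded Benefit of Concurrency

In this subsection, $d=2$, $\sigma=1$ and $\theta_s=(X,Z_s)$, where $X,Z_1,\dots,Z_m$ are independent standard Gaussians. Equivalently, $\mu_q=0$, $\Sigma_q=e_1e_1^\top$ and $\Sigma_0=e_2e_2^\top$.

**Theorem 5.5** *(Logarithmic Separation) Let $\mathcal A$ be the unit disc, and let $\mathcal P$ have $J$ cohorts of size $L$. With $\kappa_J=\sum_{j\le J}1/j$ and a universal constant $C$,*
$$\frac{\kappa_J}{\sqrt2}\le V(\mathcal P)\le\sqrt2\,\kappa_J+C\sqrt{\frac{\kappa_J\log(2L)}{L}} .$$

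Thus $V(\mathcal P)=\Theta(1+\log(m/L))$, and in particular $V_{\rm seq}=\Theta(\log m)$. In contrast, $V_{\rm con}\le\sqrt2+o(1)$ as $m\to\infty$, while a single task has value $1$. At leading order, arbitrarily many concurrent tasks together cost little more than one.

The next upper bound holds in finite time. HierBayesUCB [1] plays a maximizer of $a^\top\hat\theta_{s,t}+\sqrt{2\log(1/\delta)}\,\|a\|_{\hat\Sigma_{s,t}}$, where $\mathcal N(\hat\theta_{s,t},\hat\Sigma_{s,t})$ is the posterior of $\theta_s$.

**Theorem 5.6** *(Exponential Separation) Let $\mathcal A=\{\pm e_1\}\cup\{a:|a|=1,\ a_2\ge\frac12\}$. If $n\ge2$ and $m\ge13\log n$, then HierBayesUCB with $\delta=(mn)^{-3}$ has Bayes regret $O(m\log(mn)\log n)$ on the concurrent schedule. On the consecutive schedule, every algorithm has Bayes regret at least $(\frac13-o(1))\sqrt n$, uniformly in $m$.*

For $m=\lceil13\log n\rceil$, the two regrets are $O(\log^3n)$ and $\Omega(\sqrt n)$.

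### 5.4 Technical Novelties

**(1)** The lower bound turns an arbitrary algorithm into a plan that respects the arrival order. The delicate point is that greedy actions fluctuate by $n^{-1/4}$, so comparing them across tasks could yield information of order $\sqrt n$. Lemma A.2 and Step 3 of Appendix B exclude this. **(2)** For Theorem 5.3, each task buys the square root of its block leverage matrix. Leverage decreases as tasks arrive, which converts a concurrent plan into a consecutive one. **(3)** In Theorem 5.5, the tasks with the cheapest information are also those that need it most. Consecutive learning pays a constant on average at every record low of the price, whereas concurrent learning pays once.

## 6 Conclusions

We determined the leading constant of the optimal Bayes regret in hierarchical Gaussian linear bandits. It shows when sharing helps and by how much, and it identifies concurrency as the best schedule.

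The results have limitations. The exact limit is taken with $m$ fixed. For finite action sets the constant is zero, so Theorems 5.1 and 5.2 do not compare logarithmic terms. For schedules with overlapping cohorts, or with several cohorts when Assumption 5.1 fails, we give upper and lower bounds that need not match. We make no claim that the input of HierDesign can be computed efficiently.

# APPENDIX

Dividing the parameters, the rewards and $S$ by $\sigma$, and multiplying designs by $\sigma$, leaves (2) unchanged. We therefore take $\sigma=1$ and write $\varepsilon=n^{-1/4}$. Constants $C$ never depend on $n$. We fix a design $\nu_0$ with $\Gamma(\nu_0)\succeq I$.

## A Auxiliary Results on the Action Set

The distributional Hessian $\nabla^2h$ is a positive semi-definite matrix-valued Radon measure, and its absolutely continuous part has density $H$ [18, Sections 6.3–6.4]. The regret at $x$ of acting greedily for $y$ is
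$$\mathcal B(x,y)=h(x)-a^*(y)^\top x=h(x)-h(y)-a^*(y)^\top(x-y).$$
For continuous $g\ge0$, Taylor's formula gives
$$\int\mathcal B(v+x,v+y)g(v)\,dv=\int_0^1(1-t)\int g\big(v-y-t(x-y)\big)\,(x-y)^\top\nabla^2h(dv)(x-y)\,dt. \tag{3}$$
To justify this, mollify $h$ when $g$ has compact support, and then use monotone convergence. For a nondegenerate Gaussian density $f$, integration by parts gives $\sup_c\int f(v-c)\operatorname{Tr}\nabla^2h(dv)\le\max_{\mathcal A}|a|\int|\nabla f|$. Consequently,
$$\mathbb E\operatorname{Tr}H_s<\infty,\qquad \mathbb E\,\mathcal B(\vartheta_s+x,\vartheta_s+y)\le C|x-y|^2. \tag{4}$$

**Lemma A.1** *Let $x$ be regular, and write $a^*=a^*(x)$ and $H=H(x)$. Let $\mathcal M=\{M\succeq0:\frac12\|a\|_M^2\le\Delta_x(a)\ \forall a\in\mathcal A\}$.*

*(i) The price $\psi_x$ is monotone and sublinear, and $\psi_x(G)\le C|x|\|G\|$ with $C$ independent of $x$. The set $\mathcal M$ is bounded, and $\psi_x(G)=\max_{M\in\mathcal M}\frac12\operatorname{Tr}(MG)$.*

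*(ii) There is $c=c(x)>0$ such that every $M\in\mathcal M\cup\{cI\}$ satisfies $\frac12\|a-a^*\|_M^2\le\Delta_x(a)$ on $\mathcal A$ and $H^{1/2}MH^{1/2}\preceq I$. In particular, $\psi_x(H^{1/2}\Lambda H^{1/2})\le\frac12\operatorname{Tr}\Lambda$ for $\Lambda\succeq0$.*

*(iii) Fix $K<\infty$ and $\eta\in(0,1)$. For all small enough $\varepsilon$, all $|u|\le K\varepsilon$, all $a\in\mathcal A$ and all $M\in\mathcal M\cup\{cI\}$,*
$$\Delta_{x+u}(a)\ge\tfrac{1-\eta}2\|a-a^*-Hu\|_M^2-\eta\varepsilon^2 .$$

***Proof.*** (i) Designs can be added and scaled, and $\|G\|\nu_0$ is feasible for $G$. This gives the first claims. A finite sublinear function is the maximum of its linear minorants $G\mapsto\frac12\operatorname{Tr}(MG)$. Testing a minorant on $G\preceq0$ and on $G=aa^\top$ shows that $M\in\mathcal M$. Conversely, each $M\in\mathcal M$ gives a minorant. Finally, $\operatorname{Tr}M\le2\psi_x(I)$.

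(ii) Each $M\in\mathcal M$ has $Ma^*=0$, which gives the first inequality for these $M$. For all $y,v$,
$$\Delta_y(a)\ge a^\top v-[h(y+v)-h(y)]. \tag{5}$$
By (1) and the Lipschitz continuity of $h$, some $c>0$ satisfies $h(x+v)-h(x)\le a^{*\top}v+|v|^2/(2c)$ for all $v$. Taking $y=x$ and $v=c(a-a^*)$ in (5) covers $M=cI$.

An optimal action $a$ at $x+tu$ has $a-a^*=tHu+o(t)$, and
$$\Delta_x(a)=h(x)-h(x+tu)+ta^\top u=\tfrac{t^2}2u^\top Hu+o(t^2).$$
Hence $HMH\preceq H$, that is, $H^{1/2}MH^{1/2}\preceq I$. The bound on the price follows from (i).

(iii) Put $b=a-a^*-Hu$, and first let $|b|\ge\varepsilon$. Combine $\Delta_{x+u}(a)\ge\Delta_x(a)-(a-a^*)^\top u$ with (ii), applied to $M$ with weight $1-\eta$ and to $cI$ with weight $\eta$. This gives
$$\Delta_{x+u}(a)\ge\tfrac{1-\eta}2\|b\|_M^2+\tfrac{\eta c}2|b|^2-C_{x,K}\,\varepsilon|b|.$$
The claim follows when $|b|\ge K'\varepsilon$, for a large enough constant $K'\ge1$.

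If $|b|\le K'\varepsilon$, use (5) with $y=x+u$ and $v=Mb$. Part (ii) implies $MHM\preceq M$. By (1), uniformly in $a,u,M$,
$$\Delta_{x+u}(a)\ge b^\top Mb-\tfrac12b^\top MHMb-o(\varepsilon^2)\ge\tfrac12\|b\|_M^2-o(\varepsilon^2).\qquad\square$$

By (4) and Lemma A.1(i), the plan $G_s=I$ has finite cost, so $V(\mathcal P)<\infty$.

Let $P$ be the orthogonal projection onto $R^\perp$. Then $P\theta_s=P\vartheta_s=P\mu_*$ for every $s$. Call task $s$ *common* if $a_s^*\in R^\perp$.

**Lemma A.2** *Almost surely, all common tasks have the same pair $(a_s^*,H_s)$, and they satisfy $H_s=PH_sP$. For each fixed $a$, almost surely $a_s^*=a$ implies $H_s=0$.*

***Proof.*** Two convex functions that agree on a Borel set have the same expansion (1) at almost every point of that set. Indeed, at a density point that is regular for both, their difference is a polynomial of degree at most two plus $o(|u|^2)$. It vanishes on a set of density one, so the polynomial is zero.

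On $\{a^*\in R^\perp\}$, the function $h$ agrees with the support function of $\mathcal A\cap R^\perp$, which depends on its argument $x$ only through $Px$. This proves the first claim. On $\{a^*=a\}$, it agrees with a linear function, which proves the second. $\square$

## B Proofs for the Lower Bounds in Theorems 5.1 and 5.2

We treat two cases together. In the first, the schedule is arbitrary and possibly adaptive. We then regard all tasks as one cohort and set $V=V_{\rm con}$. In the second, we have a cohort schedule $\mathcal P$, Assumption 5.1 holds, and $V=V(\mathcal P)$. It suffices to consider a sequence of algorithms, along a subsequence of $n$, whose Bayes regret $\mathcal{BR}$ is $O(\sqrt n)$. Fix $\eta\in(0,1)$.

**(1) Decomposing the regret.** Let $\mathcal H_s$ be the history at the end of the cohort of $s$. Enlarge it by observations $\theta_r+\mathcal N(0,\varepsilon^2I/\eta)$, with independent noise, for all $r\le\bar s$. The posterior of $\theta_s$ given $\mathcal H_s$ is $\mathcal N(\hat\theta_s,\varepsilon^2\hat C_s)$, with $\hat C_s\preceq I/\eta$. Thus $\hat\theta_s-\vartheta_s=O_{\mathbb P}(\varepsilon)$.

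All actions of task $s$ are $\mathcal H_s$-measurable. Hence $\mathcal{BR}/\sqrt n=\sum_s\mathbb E[T_s+J_s]$, where
$$T_s=\varepsilon^2\sum_t\Delta_{\hat\theta_s}(A_{s,t})\ge0,\qquad J_s=\varepsilon^{-2}\big(\mathbb E[h(\theta_s)\mid\mathcal H_s]-h(\hat\theta_s)\big)\ge0 .$$
The conditional expectation is the integral of $h(\hat\theta_s+\varepsilon\hat C_s^{1/2}z)$ against a standard Gaussian $z$. Expand the integrand at $\vartheta_s$. The remainder in (1), divided by $|u|^2$, is bounded on $\mathbb R^d$ and tends to zero at the origin. Therefore
$$J_s=\tfrac12\operatorname{Tr}(H_s\hat C_s)+o_{\mathbb P}(1). \tag{6}$$

**(2) Extracting a plan.** Define
$$\hat a_s=a_s^*+H_s(\hat\theta_s-\vartheta_s),\qquad F_s=\varepsilon^2\sum_t(A_{s,t}-\hat a_s)(A_{s,t}-\hat a_s)^\top .$$
Sum Lemma A.1(iii) over the $n=\varepsilon^{-4}$ rounds of task $s$. It follows that the event
$$E_s=\{T_s\ge(1-\eta)\psi_{\vartheta_s}(F_s)-\eta\}$$
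has probability tending to one. The choice $M=cI$, together with $\mathbb ET_s=O(1)$, also gives $F_s=O_{\mathbb P}(1)$. Set $G_s=\eta I+\mathbf 1_{E_s}F_s$. Both on and off $E_s$,
$$T_s\ge(1-\eta)\psi_{\vartheta_s}(G_s)-C\eta(1+|\vartheta_s|). \tag{7}$$

Collect all $\zeta_r$, all observation noises and the randomization of the algorithm into one seed. This seed is independent of $\vartheta$. For a fixed seed, $G_s$ depends only on $\vartheta_1,\dots,\vartheta_{\bar s}$, so $G$ is a plan. Hence
$$\mathbb E\sum_s\big[\psi_{\vartheta_s}(G_s)+\ell_s(G)\big]\ge V. \tag{8}$$

**(3) Bounding the posterior covariance.** Let $j=\bar s$. The prior of $\big((\theta_r-\mu_q)/\varepsilon\big)_{r\le j}$ is Gaussian on $\mathcal L_j$. Its precision form at $u$ is the minimum of $|\omega|^2+|z|^2$ over all representations
$$u_r=\varepsilon^{-1}(\Sigma_q^{1/2}\omega_0+D^{1/2}\omega_r)+S^{1/2}z_r .$$
Choose $z_r$ to attain $\|u_r-\bar u\|_*$. Since $\Sigma_q+D\succ0$, we can then take $|\omega|\le C\varepsilon|u|$. So the posterior precision $\hat Q$ satisfies
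$$\hat Q(u)\le C\varepsilon^2|u|^2+\sum_{r\le j}\Big(\|u_r-\bar u\|_*^2+\eta|u_r|^2+\varepsilon^2\sum_t(A_{r,t}^\top u_r)^2\Big). \tag{9}$$
Moreover, $g^\top\hat C_sg=\sup_{u\in\mathcal L_j}\{2g^\top u_s-\hat Q(u)\}$ for every $g$.

Let $g$ be a column of $H_s^{1/2}$, and let $u$ maximize $2g^\top u_s-Q_j(u)$ over $\mathcal U_j$. Then $|u|\le|g|/\eta$, and $\hat a_r^\top u_r=O_{\mathbb P}(\varepsilon)$ for each $r$. With probability tending to one, there is $u'\in\mathcal L_j$ such that
$$u'=u+O_{\mathbb P}(\varepsilon),\qquad \hat a_r^\top u'_r=0\quad\text{for all }r\le j .$$
We construct it in two moves.

*Common tasks.* By Lemma A.2, these tasks share one optimal action $a_0$. They also share one vector $\hat a_r=\hat a\in R^\perp$. With a single cohort, this holds because $P(\hat\theta_r-\vartheta_r)$ does not depend on $r$. Under Assumption 5.1, it holds because $H_r=0$. If $a_0=0$, then $\hat a=0$ by Lemma A.2, and no correction is needed. Otherwise, $\hat a^\top u_r$ does not depend on $r$, and $\hat a^\top a_0=|a_0|^2+o_{\mathbb P}(1)$. Adding the same $O_{\mathbb P}(\varepsilon)$ multiple of $a_0$ to every block then meets the constraints of all common tasks.

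*Other tasks.* Here $w_r=(I-P)a_r^*$ is a nonzero vector in $R$, and $\hat a_r^\top w_r=|w_r|^2+o_{\mathbb P}(1)$. Adding an $O_{\mathbb P}(\varepsilon)$ multiple of $w_r$ to block $r$ meets its constraint and affects no other block.

Now $A_{r,t}^\top u_r'=(A_{r,t}-\hat a_r)^\top u_r'$. On $\bigcap_rE_r$, inequality (9) therefore gives
$$\hat Q(u')\le Q_j(u')+C\varepsilon^2|u'|^2=Q_j(u)+o_{\mathbb P}(1).$$
Summing over the columns $g$ and using (6), we obtain $J_s\ge\ell_s(G)-o_{\mathbb P}(1)$.

**(4) Taking expectations.** The variable $(\ell_s(G)-J_s)_+$ tends to zero in probability. It is dominated by $\operatorname{Tr}H_s/(2\eta)$, which is integrable by (4), so its mean tends to zero. Together with (7) and (8), this gives $\liminf\mathcal{BR}/\sqrt n\ge(1-\eta)V-C\eta$. Let $\eta\to0$. $\square$

## C Proofs for the Upper Bounds in Theorems 5.1 and 5.2

Fix $\mathcal P$, a tolerance $\eta>0$, and a plan $G$ of cost at most $V(\mathcal P)+\eta$. For positive definite information matrices, let $C_s$ be the covariance of $u_s$ when $u$ is Gaussian on the larger space $\mathcal L_{\bar s}$ with precision $Q_{\bar s}$. This covariance decreases when information is added, and $C_s\preceq G_s^{-1}$.

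**(1) Reducing to finitely many designs.** Put $G'_r=G_r+\eta I+t\,a_r^*a_r^{*\top}$. Optimal actions are free, so the price rises by at most $C\eta|\vartheta_r|$. As $t\to\infty$, the last term enforces the constraints that define $\mathcal U_{\bar s}$, and
$$\tfrac12\operatorname{Tr}(H_sC_s(G'))\downarrow\ell_s(G+\eta I)\le\ell_s(G).$$
These losses are dominated by $\operatorname{Tr}H_s/(2\eta)$. We fix $t$ so large that the expected error is at most $\eta$.

Enumerate the designs with rational weights on a countable dense subset of $\mathcal A$. They suffice in the definition of $\psi$, as one sees by adding a small multiple of $\nu_0$ to a design and then perturbing it. Let $\nu_s$ be the first one with $\Gamma(\nu_s)\succeq G_s'$ and price at most $\psi_{\vartheta_s}(G'_s)+\eta$. If its index exceeds a large cutoff, use $\eta\nu_0$ instead. By dominated convergence, we obtain finitely many designs and Borel choices $\nu_s(\vartheta_1,\dots,\vartheta_{\bar s})$ with
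$$\mathbb E\sum_s\Big[\sum_a\nu_s(a)\Delta_{\vartheta_s}(a)+\tfrac12\operatorname{Tr}(H_sC_s)\Big]\le V(\mathcal P)+C\eta .$$

**(2) Handling singular curvature.** Let $\pi$ be the law of $\vartheta$, and let $f$ be the density of $\vartheta_s$. Using the Gaussian conditional law of the other tasks, define the finite matrix-valued measure
$$\mathsf H_s(d\vartheta)=f(\vartheta_s)\,\nabla^2h(d\vartheta_s)\,\pi(d\vartheta_{-s}\mid\vartheta_s).$$
It equals $H_s\pi$ plus a measure carried by $\{\vartheta_s\in\mathcal Z\}$, where $\mathcal Z\subset\mathbb R^d$ is a Lebesgue-null Borel set. On $\{\vartheta_s\in\mathcal Z\}$, redefine $\nu_s=K\nu_0$. This changes nothing $\pi$-almost surely, and it gives $C_s\preceq I/K$ on that set. For $K$ large, we therefore have
$$\sum_s\Big[\int\sum_a\nu_s(a)\Delta_{\vartheta_s}(a)\,d\pi+\tfrac12\int\operatorname{Tr}(C_s\,d\mathsf H_s)\Big]\le V(\mathcal P)+C\eta. \tag{10}$$

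View each choice $\nu_s$ as a map from $(\mathbb R^d)^{\bar s}$ to the vertices of a finite simplex. Approximate it by a continuous map $\chi_s$ into the simplex, in $L^1$ of the finite measure $(1+|\vartheta|)\pi+\sum_r\operatorname{Tr}\mathsf H_r$. There are only finitely many designs. So for close enough approximations, (10) still holds with a larger $C$ when averaged over independent draws from the $\chi_s$. These designs and maps are the input of HierDesign.

**(3) Bounding the regret before commitment.** The pilot costs $O(n^{1/3})$. Waiting lasts $O(\sqrt n)$ rounds, each with expected regret at most $C\,\mathbb E|\check\theta_s-\theta_s|=O(n^{-1/6})$.

Use the same standardized noise variables for every $n$. Then $\check\theta=\vartheta+\delta_n$, where $\delta_n$ is independent of $\vartheta$ and tends to zero almost surely. By dominated convergence, the expected exploration regret divided by $\sqrt n$ tends to the averaged price term in (10).

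**(4) Bounding the regret after commitment.** Fix the design indices $\mathbf i=(i_r)_{r\le\bar s}$, and write $\bar Y_{r,a}=a^\top\theta_r+\varepsilon\,\nu_r(a)^{-1/2}N_{r,a}$ with standard Gaussian $N_{r,a}$. Let $\Phi v$ be the minimizer in the definition of $\|v\|_*$. The map $\Phi$ is linear and vanishes on $\operatorname{range}(D)$, and $\Phi S^{1/2}$ is the orthogonal projection onto the range of $\Phi$. Hence $v=(\tilde\theta-\theta)/\varepsilon$ minimizes $Q_{\bar s}(v)-2\Xi(v)$ on $\mathcal L_{\bar s}$, where
$$\Xi(v)=\sum_{r\le\bar s}\Big(-\zeta_r^\top\Phi(v_r-\bar v)+\sum_a\sqrt{\nu_r(a)}\,N_{r,a}\,a^\top v_r\Big).$$
For each fixed argument, the variance of $\Xi$ equals $Q_{\bar s}$. It follows that $\theta_s=\vartheta_s+\varepsilon x$ and $\tilde\theta_s=\vartheta_s+\varepsilon y^{\mathbf i}$, where $(x,y^{\mathbf i})$ depends on neither $\vartheta$ nor $n$, and $x-y^{\mathbf i}\sim\mathcal N(0,C_s(\mathbf i))$.

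Let $\chi_{\mathbf i}=\prod_{r\le\bar s}\chi_{r,i_r}$. The expected regret of task $s$ after commitment, divided by $\sqrt n$, is at most
$$\sum_{\mathbf i}\varepsilon^{-2}\,\mathbb E\big[\chi_{\mathbf i}(\vartheta+\delta_n)\,\mathcal B(\vartheta_s+\varepsilon x,\vartheta_s+\varepsilon y^{\mathbf i})\big].$$
Condition on $\zeta$ and the noises, and apply (3) with
$$g(w)=f(w)\,\mathbb E_\vartheta[\chi_{\mathbf i}(\vartheta+\delta_n)\mid\vartheta_s=w].$$
This function is jointly continuous in $(w,\delta_n)$. Its bounded translates are dominated by a multiple of a wider Gaussian density. The conditional value of the summand therefore tends to
$$\tfrac12\int\chi_{\mathbf i}\,(x-y^{\mathbf i})^\top d\mathsf H_s\,(x-y^{\mathbf i}).$$
By (4), it is also bounded by $C|x-y^{\mathbf i}|^2$, so we may take expectations. The limit is the averaged loss term in (10). Thus HierDesign satisfies $\limsup\mathcal{BR}/\sqrt n\le V(\mathcal P)+C\eta$. Since $\eta$ is arbitrary, Theorem 5.1 follows.

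**(5) Arbitrary schedules.** Take the input built for the consecutive schedule. Let $N=O(\sqrt n)$ bound the length of its pilot and exploration steps, and let $n\ge mN$. Put $t_0=0$. Let $t_j$ be the first round by which some unlabeled task has been served $N$ times since $t_{j-1}$, and give one such task the label $j$. An unlabeled task has been served at most $(j-1)N$ times by round $t_{j-1}$, so $t_j$ exists. The labeling is deterministic and known in advance.

The task labeled $j$ runs its pilot in its first rounds, explores within $(t_{j-1},t_j]$, and commits after $t_j$. In its remaining rounds up to $t_j$, of which there are at most $mN$, it plays greedily for its pilot estimate. All data that it needs from smaller labels are available in time. The tasks are exchangeable, so the estimates in Steps 3 and 4 apply unchanged. This proves the upper bound $V_{\rm seq}$, uniformly over schedules. $\square$

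## D Proofs for Theorems 5.3 and 5.4

**Proof of Theorem 5.3(a).** For $j\le m$, let $W_j=\{(H_r^{1/2}u_r)_{r\le j}:u\in\mathcal U_j\}$. Let $\Pi^j$ be the orthogonal projection onto $W_j$, and let $\Pi^j_r$ be its $r$-th diagonal block. For $j$ concurrent tasks, consider the plan
$$G_r^j=H_r^{1/2}\Lambda_rH_r^{1/2},\qquad\Lambda_r=(\Pi_r^j)^{1/2},$$
and put $U_j=\sum_{r\le j}\operatorname{Tr}\Lambda_r$.

**(1) Bounding the cost by $U_j$.** The total price is at most $U_j/2$, by Lemma A.1(ii). Let $\Lambda$ be the block-diagonal matrix with blocks $\Lambda_r$. Its range contains $W_j$. Dropping the terms $\|\cdot\|_*^2$ can only increase the loss. For an orthonormal basis $(w_i)$ of $W_j$, the total loss is thus at most
$$\frac12\sum_i\sup_{y\in W_j}\{2w_i^\top y-y^\top\Lambda y\}\le\frac12\sum_iw_i^\top\Lambda^+w_i=\frac12\operatorname{Tr}(\Pi^j\Lambda^+)=\frac{U_j}2 .$$

**(2) Bounding $U_j$.** The space $W_j$ contains the subspace $W^r=H_r^{1/2}(R\cap a_r^{*\perp})$, placed in block $r$. We have $\dim W^r\le k-1$. This is immediate if task $r$ is not common, and otherwise $W^r=0$ by Lemma A.2.

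The map $u\mapsto Pu_1$ on $\mathcal U_j$ has kernel $\prod_r(R\cap a_r^{*\perp})$. So the orthogonal complement of $\bigoplus_rW^r$ in $W_j$ has dimension $p\le d-k$. Let $\Pi'$ be the projection onto this complement. Each block $\Pi'_r$ has rank at most $p$ and range orthogonal to $W^r$, and $\sum_r\operatorname{Tr}\Pi'_r=p$. By the Cauchy–Schwarz inequality,
$$U_j\le(k-1)j+\sum_{r\le j}\sqrt{p\operatorname{Tr}\Pi'_r}\le(k-1)j+(d-k)\sqrt j .$$
Taking $j=m$ bounds $V_{\rm con}$.

**(3) Passing to consecutive tasks.** We have $g^\top\Pi_r^jg=\sup_{y\in W_j}\{2g^\top y_r-|y|^2\}$. Deleting the last block maps $W_{j+1}$ into $W_j$ and does not increase norms. Hence $\Pi_r^{j+1}\preceq\Pi_r^j$. The square root is operator monotone, so $G_r^r\succeq G_r^j$ for $r\le j$.

Use the consecutive plan $G_r=G_r^r$. Task $j$ then costs at most what it costs in the concurrent plan $G^j$. By exchangeability, the mean of this cost is at most $\mathbb EU_j/j$. Summing over $j$ and using $\sum_{j\le m}j^{-1/2}\le2\sqrt m$ bounds $V_{\rm seq}$. $\square$

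**Prices on the unit ball.** Here $a^*=x/|x|$ and $H=(I-a^*a^{*\top})/|x|$. For $|a|\le1$,
$$\Delta_x(a)=|x|(1-a^\top a^*)\ge\tfrac{|x|}2\big(1-(a^\top a^*)^2\big)\ge\tfrac12a^\top H^+a .$$
Thus $\psi_x(G)\ge\frac12\operatorname{Tr}(H^+G)$. The loss depends on $G_s$ only through its restriction to $a_s^{*\perp}$. By Lemma A.1(ii), we may therefore restrict plans to
$$G_s=H_s^{1/2}\Lambda_sH_s^{1/2},\quad\Lambda_s\succeq0\text{ on }a_s^{*\perp},\quad\text{with price exactly }\tfrac12\operatorname{Tr}\Lambda_s. \tag{11}$$

**Proof of Theorem 5.4.** All $\vartheta_s$ equal $\mu_*$, and we can minimize separately for each value of $\mu_*$. The space $R\cap\mu_*^\perp$ is the range of $S'$, and on it $\|v\|_*^2=v^\top S'^{+}v$. Use the coordinates $y_r=H_r^{1/2}u_r$ in an eigenbasis of $S'$. Then
$$Q_m=\sum_r\Big(\sum_i\frac{(y_{r,i}-\bar y_i)^2}{\tau_i}+y_r^\top\Lambda_ry_r\Big),$$
where $\tau_i=0$ stands for the constraint $y_{r,i}=\bar y_i$.

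The cost is convex in $(\Lambda_r)$. It is invariant under permuting the tasks and under changing the sign of a coordinate. So we may take all $\Lambda_r$ equal and diagonal. In direction $i$, a diagonal entry $\lambda$ has total price $m\lambda/2$. The precision in that direction has the eigenvalue $\lambda$ once, and the eigenvalue $\lambda+1/\tau_i$ with multiplicity $m-1$. The loss is half the sum of their reciprocals. Minimizing over $\lambda$ gives $v_m(\tau_i)$. $\square$

**Proof of Theorem 5.3(b)–(d).** For (b), apply Theorem 5.4 with $\Sigma_q=I$ and with $S$ equal to $t$ times a projection of rank $k$. Almost surely, $S'$ has rank $k-1$. As $t\to\infty$, monotone convergence gives $V_{\rm con}\to(k-1)m+(d-k)\sqrt m$.

For (c), take orthonormal vectors $w_1,\dots,w_{k-1}$ in $R\cap a_s^{*\perp}$. Restrict the suprema in $\ell_s$ to perturbations supported on block $s$. By (11), task $s$ costs at least
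$$\tfrac12\sum_{i=1}^{k-1}\big[w_i^\top\Lambda_sw_i+(w_i^\top\Lambda_sw_i)^{-1}\big]\ge k-1 .$$

For (d), we have $R=\mathbb R^d$ and $\|\cdot\|_*=0$. Then $\ell_s$ depends only on $(\vartheta_s,G_s)$, and (2) separates into $m$ single-task problems. $\square$

## E Proofs for Theorems 5.5 and 5.6

**Proof of Theorem 5.5.** The space $\mathcal U_j$ consists of the vectors with $u_r=x\,(1,-X/Z_r)$ for some $x\in\mathbb R$. For these, $|H_r^{1/2}u_r|^2=b_rx^2$, where
$$b_r=b(|Z_r|),\qquad b(z)=\sqrt{X^2+z^2}\,/z^2 .$$
By (11), a plan is a choice of scalars $\lambda_s\ge0$, and its cost is
$$\frac12\sum_s\Big(\lambda_s+\frac{b_s}{\sum_{r\le\bar s}b_r\lambda_r}\Big). \tag{12}$$
Let $Y_j$ be the smallest $|Z_s|$ in cohort $j$. Let $I_j$ indicate that cohort $j$ is a *record*, meaning $Y_j<Y_i$ for all $i<j$. Then $\mathbb E\sum_jI_j=\kappa_J$.

**(1) Lower bound.** The distribution function $F$ of $Y_j$ is concave on $[0,\infty)$, and the variables $p_j=F(Y_j)$ are independent and uniform. The function $z\,b(z)$ is decreasing. So on $\{I_j=1\}$, for $i\le j$,
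$$b(Y_i)/b(Y_j)\le Y_j/Y_i\le p_j/p_i .$$
Let $\lambda^{(i)}$ be the total weight in cohort $i$, which we may assume is integrable. In (12), keep the loss only for the task attaining $Y_j$ in each record cohort. Since $\frac1{2w}\ge\frac1{\sqrt2}-\frac w4$, the cost is at least
$$\frac1{\sqrt2}\sum_jI_j+\sum_i\lambda^{(i)}\Big(\frac12-\frac14\sum_{j\ge i}I_j\frac{p_j}{p_i}\Big).$$
In an infinite sequence of uniform variables, each new record is uniform below the previous one. Given the first $i$ cohorts, the mean of $\sum_{j\ge i}I_jp_j$ is thus at most $p_i(1+\frac12+\frac14+\cdots)=2p_i$. Since $\lambda^{(i)}$ is determined by these cohorts, the second sum has nonnegative mean. Hence $V(\mathcal P)\ge\kappa_J/\sqrt2$.

**(2) Upper bound.** Let $z_1\le\dots\le z_N$ be the ordered values of $|Z_1|,\dots,|Z_N|$. Then
$$\frac{b(z_i)}{b(z_1)}\le\Big(\frac{z_1}{z_i}\Big)^2+\frac{z_1}{|X|}\cdot\frac{z_1}{z_i}.$$
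By the same concavity argument, $z_1/z_i$ is at most the corresponding ratio of uniform order statistics, whose second moment is $2/(i(i+1))$. Also $\mathbb Ez_1^2=O(N^{-2})$. The Cauchy–Schwarz inequality gives
$$\rho_N:=\mathbb E\Big[\frac{\sum_{r\le N}b_r}{\max_{r\le N}b_r}\,\Big|\,X\Big]\le2+\frac{C\log(2N)}{N|X|}.$$

Give weight $\lambda=\lambda(X)$ to the task attaining $Y_j$ in each record cohort, and weight zero to all other tasks. By exchangeability, the mean of (12) given $X$ is at most
$$\frac{\lambda\kappa_J}2+\frac1{2\lambda}\sum_{j\le J}\frac{\rho_{jL}}j\le\frac{\lambda\kappa_J}2+\frac1{2\lambda}\Big(2\kappa_J+\frac{C\log(2L)}{L|X|}\Big).$$
The best $\lambda$ gives at most $\sqrt2\,\kappa_J+\sqrt{C\kappa_J\log(2L)/(L|X|)}$. The claim follows because $\mathbb E|X|^{-1/2}<\infty$. $\square$

**Proof of Theorem 5.6.** We call $\mathcal A\setminus\{\pm e_1\}$ the arc.

**(1) Consecutive tasks.** The first task is a single-task problem. With probability $1/3$, the direction of $\theta_1$ lies in the interior of the arc. Near such a parameter, $h$ is the Euclidean norm, and prices are at least those of the disc. By (11), the cost on this event is at least $\inf_\lambda\frac12(\lambda+1/\lambda)=1$. Theorem 5.1 with $m=1$ gives the lower bound.

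**(2) A good event for concurrent tasks.** Put $\beta^2=2\log(1/\delta)=6\log(mn)$. Let $E$ be the event that $\|\theta_s-\hat\theta_{s,t}\|_{\hat\Sigma_{s,t}^{-1}}\le\beta$ for all $s,t$, and that some task $r$ has $Z_r\le-1$. In two dimensions, each confidence ellipse fails with probability $e^{-\beta^2/2}=\delta$. So $\mathbb P(E^c)\le mn\delta+0.85^m$. By the Cauchy–Schwarz inequality and $m\ge13\log n$, the expected regret on $E^c$ is at most $2\sqrt2\,mn\sqrt{\mathbb P(E^c)}=O(m)$.

On $E$, optimism gives $\Delta_{\theta_s}(A_{s,t})\le2\beta\|A_{s,t}\|_{\hat\Sigma_{s,t}}$. Moreover, $A_{s,t}$ is optimal for some point of the confidence ellipse. This point lies within $2\beta\|\hat\Sigma_{s,t}\|^{1/2}$ of $\theta_s$.

**(3) Free information.** For given actions, discarding observations can only increase a Gaussian posterior covariance. Hence
$$\hat\Sigma_{s,t}^{-1}\succeq I+\sum_{l<t}A_{s,l}A_{s,l}^\top . \tag{13}$$
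The elliptical potential lemma [19, Lemma 11] gives $\sum_t\|A_{s,t}\|^2_{\hat\Sigma_{s,t}}\le4\log(1+n)$. On $E$, the squared gaps of each task therefore sum to at most $16\beta^2\log(1+n)$.

In task $r$, every arc action has gap at least $1/2$. This task thus plays the arc at most $n_0=64\beta^2\log(1+n)$ times, and all its other plays observe $\pm X$. For $t>2n_0+2$ and every $s$, it follows that
$$\hat\Sigma_{s,t}^{-1}\succeq I+\tfrac t2e_1e_1^\top. \tag{14}$$
On the arc, $aa^\top+\frac12e_1e_1^\top\succeq cI$ for a universal $c>0$. If such a round $t$ is the $j$-th arc play of task $s$, averaging (13) and (14) gives $\hat\Sigma_{s,t}\preceq CI/j$.

**(4) Summing the regret.** The rounds $t\le2n_0+2$ cost $O(n_0)$ per task in expectation. We bound the later rounds by the type of action played.

*Arc plays.* If $a$ is optimal at $\theta+v$, then
$$\Delta_\theta(a)\le(a-a^*(\theta))^\top v\le\mathcal B(\theta+2v,\theta).$$
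The right side is convex in $v$. Its maximum over $|v|\le\rho$ is therefore at most its sum over the four points $v=(\pm\rho,\pm\rho)$. By (4), this sum has mean $O(\rho^2)$. Taking $\rho=C\beta/\sqrt j$, the $j$-th arc play costs $O(\beta^2/j)$ in expectation on $E$.

*Plays of $\pm e_1$.* By (14), such a play in round $t$ requires $\Delta_{\theta_s}(\pm e_1)\le C\beta/\sqrt t$. The function $\max_{a\in\mathcal A\setminus\{e_1\}}(a-e_1)^\top\theta_s$ decreases in $X$ at rate at least $1-\sqrt3/2$. Hence $\mathbb P(0<\Delta_{\theta_s}(e_1)\le x)\le Cx$, and the same holds for $-e_1$ by symmetry. These plays cost $O(\beta^2/t)$ in round $t$, in expectation on $E$.

Summing over $j\le n$, over $t\le n$ and over the $m$ tasks gives $O(m\beta^2\log n)=O(m\log(mn)\log n)$. $\square$
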